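# A Short Proof That Controller Nodes Suffice for Non-Sticky Observation Robustness

Claude

*Autonomous unpublished manuscript*

**Background:** Kraske, Ho, Rossi, Lahijanian and Sunberg ask how far the observation model of a partially observable Markov decision process (POMDP) can be perturbed before a finite-state controller loses a prescribed amount of value. Their main structural theorem says that history-dependent perturbations are no more harmful than perturbations indexed by the controller's node and, for a finite horizon, by time.

**Objectives:** We give a simpler, self-contained proof of this theorem for finite and infinite horizons.

**Methods:** We take the infimum of the value over all perturbations *and over all histories with the same node and remaining time*. A perturbation that is greedy for this infimum is node-dependent by construction. One chain of three inequalities shows that it is a worst case.

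**Results:** The proof uses no Bellman optimality equation, fixed-point theorem, limit of finite horizons, auxiliary decision process or convexity. It also shows that the worst case is attained by one perturbation at all states and histories simultaneously. The guarantees for computing the non-sticky robustness radius follow.

**Conclusions:** The reduction from histories to nodes needs only the one-step recursion for the value of a fixed perturbation, and the fact that a linear function attains its minimum on a compact set.

## 1 Introduction

A controller is usually tuned for one sensor model and then run on a sensor that behaves differently. Consider a rover that inspects a patch of sand before deciding whether to cross it. Its designer would like to know how unreliable the inspection may become before the expected reward falls by more than a given amount.

Kraske et al. [12] formalize this question as the Policy Observation Robustness Problem. In its *non-sticky* variant an adversary, called nature, may choose new observation probabilities after every history. Nature therefore has exponentially or infinitely many variables. Theorem 3 of [12] reduces them to polynomially many by replacing histories with the nodes of the finite-state controller (FSC). The polynomial-time algorithm of that paper rests on this reduction.

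The proof in [12, Appendix A] starts from Bellman optimality equations for the two minimization problems and compares them by backward induction. It then shows that both Bellman operators are contractions, applies Banach's theorem to each, and lets the horizon tend to infinity.

In this work, we do not set out to prove that two histories with the same node have the same worst-case value. We assign to both the infimum of all values at all such histories, and show that nature can attain this apparently smaller number.

Our contributions are:

1. A short proof of [12, Theorem 3] that treats both horizons together and includes attainment of the minima (Theorem 1).
2. A direct derivation from it of soundness, convergence and polynomial running time for the search for the non-sticky radius (Proposition 1).

These results are due to [12], and only the argument is offered as new. The sticky variant is not considered here.

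### 1.1 Related Work

*Robust Dynamic Programming*

Iyengar [10] and Nilim and El Ghaoui [13] developed dynamic programming for robust Markov decision processes (MDPs). In particular, a stationary adversary suffices against a stationary policy under rectangular uncertainty [10, Lemma 3.3]; see also [8, Proposition 2.2]. Recent treatments [7] regard nature as the controller of an MDP and invoke the fixed-point theory of MDPs [14]. Bovy et al. [4] introduced stickiness for robust POMDPs, and Galesloot et al. [6] evaluate FSCs by robust dynamic programming on a product chain. Theorem 1 can be deduced from this theory once a suitable MDP has been built for nature, but the cited results then carry the difficulty.

*Direct Proofs That Memory Is Unnecessary*

Two classical arguments avoid fixed-point theorems. The first, due to Derman and Strauch [5], averages a strategy over histories and checks that state-action frequencies are preserved; see [2] for the discounted form. Here it would require convex uncertainty sets and a separate argument for attainment.

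The second, presented for example by Agarwal et al. [1, Chapter 1], is the shortest earlier proof we know and the closest to ours. It first uses shifted policies to show that the optimal value after a history depends only on the last state. It then chooses a greedy policy and unrolls an inequality. Applying it here also requires the translation to an MDP for nature. Our proof keeps the greedy choice and removes both the translation and the preliminary lemma on shifted policies.

*Policy Improvement and Aggregation*

We borrow two ideas. Acting greedily for the envelope of several value functions is the generalized policy improvement of Barreto et al. [3, Theorem 1]. Bounding the supremum of a gap by $\gamma$ times itself is a standard device, which Hutter [9, Theorems 1 and 2] uses to aggregate histories without truncating the horizon. His comparison of optimal values takes the Bellman optimality equations for histories and for aggregated states as inputs. The step we add is to extend the envelope over equivalent histories, which makes both equations unnecessary.

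### 1.2 Outline

Section 2 fixes notation, and Section 3 states the two robustness problems. Section 4 proves that they are equivalent and records the algorithmic consequence, whose proof is in Appendix A.

## 2 Preliminaries

We first define the model, the controller, and the value of the controller under a perturbation.

### 2.1 POMDPs

**Definition 1 (POMDP).** A POMDP consists of finite nonempty sets $S,A,O$ of states, actions and observations, transition probabilities $T(s'\mid s,a)$, nominal observation probabilities $Z_0(o\mid a,s')$, rewards $R(s,a)\in\mathbb R$, a discount factor $\gamma\in[0,1]$, and an initial distribution $b_0$ on $S$.

Fix a horizon $d\in\{0,1,2,\dots\}\cup\{\infty\}$. As in [12], $\gamma<1$ is required when $d=\infty$. We use the convention $\infty-t=\infty$ for finite $t$.

### 2.2 Finite-State Controllers

**Definition 2 (FSC).** An FSC $\pi$ consists of a finite set $N$ of nodes, an initial node $n_0$, an action map $\alpha:N\to A$, and a memory update $T_{FSC}:N\times O\to N$.

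The observations determine the controller's actions, so we identify a *history* with a finite word $h$ over $O$ of length $|h|\le d$. The empty history is $h_0$, and $ho$ is $h$ followed by $o$. The current node $n(h)$ and the number $k(h)$ of remaining steps are given by

$$
n(h_0)=n_0,\qquad n(ho)=T_{FSC}(n(h),o),\qquad k(h)=d-|h|.
$$

Call two histories *equivalent*, written $g\sim h$, if $n(g)=n(h)$ and $k(g)=k(h)$. For $d=\infty$ the second condition always holds. Equivalent histories prescribe the same action, and when $k(h)\ge1$,

$$
g\sim h\quad\Longrightarrow\quad go\sim ho\quad\text{for all }o\in O. \tag{1}
$$

### 2.3 Evaluation of FSCs on POMDPs

A *history-dependent observation function* $\hat Z$ specifies a distribution $\hat Z(\cdot\mid a,s',h)$ on $O$ for each $a,s',h$. From a pair $(s,h)$, the system takes the action $a=\alpha(n(h))$ and earns $R(s,a)$. It then draws $s'$ from $T(\cdot\mid s,a)$, draws $o$ from $\hat Z(\cdot\mid a,s',h)$, and moves to $(s',ho)$.

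Let $V_{\hat Z}(s,h)$ be the expected discounted reward of $k(h)$ steps of this process started at $(s,h)$. It is zero if $k(h)=0$. Otherwise, conditioning on the first step gives

$$
V_{\hat Z}(s,h)=R(s,a)+\gamma\sum_{s'}T(s'\mid s,a)\sum_o\hat Z(o\mid a,s',h)\,V_{\hat Z}(s',ho). \tag{2}
$$

All these values are bounded in absolute value by $\max|R|\sum_{0\le t<d}\gamma^t<\infty$. The value of the policy is

$$
V^{\pi,d}_{\hat Z}(h_0)=\sum_s b_0(s)\,V_{\hat Z}(s,h_0).
$$

## 3 Concepts of Policy Robustness and Problem Statement

Fix a probability floor $\epsilon_p\ge0$ and a degradation threshold $\Delta$. For $\delta\in[0,1]$, let $B_\delta(a,s')$ be the compact set of distributions $p$ on $O$ such that, for every $o$,

$$
|p(o)-Z_0(o\mid a,s')|\le\delta,\qquad
\begin{cases}
p(o)\ge\epsilon_p&\text{if }Z_0(o\mid a,s')>0,\\
p(o)=0&\text{if }Z_0(o\mid a,s')=0.
\end{cases}
$$

### 3.1 The History-Dependent Problem

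Let $\hat{\mathcal B}_\delta$ be the set of all $\hat Z$ with $\hat Z(\cdot\mid a,s',h)\in B_\delta(a,s')$ for all $a,s',h$.

**Problem 1 (Non-Sticky Observation Robustness).** Maximize $\delta\in[0,1]$ subject to

$$
V^{\pi,d}_{Z_0}(h_0)-V^{\pi,d}_{\hat Z}(h_0)\le\Delta\qquad\text{for all }\hat Z\in\hat{\mathcal B}_\delta .
$$

A radius that satisfies this constraint is called *feasible*.

### 3.2 The Node-Dependent Problem

Let $\tilde{\mathcal B}_\delta\subseteq\hat{\mathcal B}_\delta$ consist of the functions that agree on equivalent histories. For $d=\infty$, these are the stationary node-dependent functions $\tilde Z(o\mid a,s',n)$. For finite $d$, they are given by sequences $\tilde Z^d,\dots,\tilde Z^1$ of such functions, indexed by the remaining time; distributions at $k(h)=0$ are never used. These are the two node-dependent domains of [12].

**Problem 2 (Node-Dependent Observation Robustness).** Solve Problem 1 with $\tilde{\mathcal B}_\delta$ in place of $\hat{\mathcal B}_\delta$.

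**Remark 1.** In [12], only reachable histories are considered, and $T_{FSC}$ may be undefined on observations that cannot occur nominally. That setting is covered by completing $T_{FSC}$ arbitrarily and admitting all words as histories. Perturbations never enlarge the support of $Z_0$, so a run from $b_0$ meets the added transitions and histories with probability zero. No policy value changes.

## 4 Exact Evaluation for the Non-Sticky Problem Variant

We now show that nature loses nothing by forgetting the history, and then apply this to the computation of the radius.

### 4.1 Inner Optimization: From Histories to Nodes

**Theorem 1.** *If $\hat{\mathcal B}_\delta\ne\emptyset$, there is a $\tilde Z\in\tilde{\mathcal B}_\delta$ such that*

$$
V_{\tilde Z}(s,h)\le V_{\hat Z}(s,h)\qquad\text{for all }\hat Z\in\hat{\mathcal B}_\delta\text{ and all }s,h. \tag{3}
$$

*In particular, the minima of the policy value over $\hat{\mathcal B}_\delta$ and over $\tilde{\mathcal B}_\delta$ both exist and are equal. Problems 1 and 2 have the same feasible radii, and hence the same optimal $\delta$.*

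*Proof.* Define the bounded function

$$
m(s,h)=\inf\bigl\{V_{\hat Z}(s,g)\;:\;\hat Z\in\hat{\mathcal B}_\delta,\ g\sim h\bigr\}. \tag{4}
$$

For $k(h)\ge1$, choose

$$
\tilde Z(\cdot\mid a,s',h)\in\operatorname*{arg\,min}_{p\in B_\delta(a,s')}\ \sum_o p(o)\,m(s',ho). \tag{5}
$$

By (1) and (4), equivalent histories pose the same minimization problem, and we choose the same minimizer for them. At $k(h)=0$, use any fixed element of $B_\delta(a,s')$. Then $\tilde Z\in\tilde{\mathcal B}_\delta$. Consider the finite numbers

$$
e_k=\sup\bigl\{V_{\tilde Z}(s,h)-m(s,h)\;:\;s\in S,\ k(h)=k\bigr\}.
$$

Let $\hat Z\in\hat{\mathcal B}_\delta$, and let $g\sim h$ have common action $a$ and $k\ge1$ remaining steps. For each $s'$,

$$
\begin{aligned}
\sum_o\tilde Z(o\mid a,s',h)\,V_{\tilde Z}(s',ho)
&\le e_{k-1}+\sum_o\tilde Z(o\mid a,s',h)\,m(s',ho)&&\text{by definition of }e_{k-1}\\
&\le e_{k-1}+\sum_o\hat Z(o\mid a,s',g)\,m(s',ho)&&\text{by (5)}\\
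&\le e_{k-1}+\sum_o\hat Z(o\mid a,s',g)\,V_{\hat Z}(s',go)&&\text{by (1) and (4).}
\end{aligned}
$$

Substituting into (2) gives $V_{\tilde Z}(s,h)\le\gamma e_{k-1}+V_{\hat Z}(s,g)$. Take the infimum over $\hat Z$ and $g$, and then the supremum over $s$ and $h$, to obtain

$$
e_k\le\gamma\,e_{k-1}. \tag{6}
$$

If $d$ is finite, then $e_0=0$, so every $e_k\le0$. If $d=\infty$, then (6) reads $e_\infty\le\gamma e_\infty$ with $\gamma<1$, so $e_\infty\le0$. In both cases $V_{\tilde Z}\le m$, which gives (3).

Averaging (3) at $h_0$ over $b_0$ shows that $\tilde Z$ minimizes the policy value over both sets. Thus $\delta$ is feasible for either problem exactly when $\tilde Z$ meets the threshold. If $\hat{\mathcal B}_\delta$ is empty, so is $\tilde{\mathcal B}_\delta$, and the two constraints again agree. ∎

**Remark 2.** The proof of $V_{\tilde Z}\le m$ is unchanged if the infimum in (4) is restricted to any nonempty subfamily of $\hat{\mathcal B}_\delta$, even a single function. So it makes no implicit use of shifting, splicing or mixing nature's strategies. It also applies unchanged to arbitrary nonempty compact sets of distributions in place of $B_\delta(a,s')$, and to controllers with infinitely many nodes.

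### 4.2 Analysis of Robust Interval Search

Robust Interval Search [12] finds the radius by bisection. Given a tolerance $\epsilon\in(0,1)$, it returns $1$ if that radius is feasible. Otherwise it halves $[0,1]$ a total of $\lceil\log_2(1/\epsilon)\rceil$ times, keeping the left endpoint feasible and the right endpoint infeasible, and returns the left endpoint.

Theorem 1 yields the guarantees stated in [12, Theorem 5 and Propositions 5 and 6]. We test feasibility with a linear program on the equivalence classes, so the two-step interval Markov chain of [12] is not needed.

**Proposition 1.** *Suppose that $\Delta\ge0$ and that every positive entry of $Z_0$ is at least $\epsilon_p$, so that the nominal model is admissible. Let $\delta_{NS}$ be the supremum of the feasible radii of Problem 1. The search returns a feasible $\delta$ with $0\le\delta_{NS}-\delta\le\epsilon$. For rational data, it can be carried out exactly in time polynomial in the input size, in $\log(1/\epsilon)$ and, when the horizon is finite, in $d$.*

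The proof is given in Appendix A.

## 5 Conclusion and Future Work

The equivalence of history-dependent and node-dependent perturbations follows from one greedy choice and one estimate, once the infimum of the values is also taken over equivalent histories. The horizon matters only in the last step, where (6) is solved. The Bellman optimality equation, which is the starting point in [12], becomes a consequence of the theorem.

The argument depends on nature being free to choose its distribution separately at each node. The sticky variant couples these choices, and the greedy function (5) need not respect the coupling. It would be useful to find structural conditions under which it does, since the sticky and non-sticky worst-case values then coincide.

## A Proof of Proposition 1

We use two standard facts. A feasible linear program with a finite optimum has a dual that attains the same optimum. A rational linear program can be solved exactly in time polynomial in its encoding length [11]. Dualizing nature's minimization is also standard [10, 13].

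*Proof.* **Soundness and convergence.** The only member of $\hat{\mathcal B}_0$ is $Z_0$, so the radius $0$ is feasible. The sets $\hat{\mathcal B}_\delta$ grow with $\delta$, so every radius below a feasible one is feasible. If $1$ is feasible, the search is exact. Otherwise $\delta_{NS}$ always lies between the two endpoints, whose final distance is at most $\epsilon$.

**Running time.** It suffices to compute the worst-case value at a given $\delta$ in polynomial time. Let $C$ be the set of equivalence classes of histories. It has at most $|N|$ elements if $d=\infty$ and at most $(d+1)|N|$ otherwise, and a graph search from $(n_0,d)$ lists them. For $c=[h]$, write $a_c=\alpha(n(h))$, $k(c)=k(h)$ and $co=[ho]$.

Consider the functions $v:S\times C\to\mathbb R$ that vanish when $k(c)=0$ and otherwise satisfy

$$
v(s,c)\le R(s,a_c)+\gamma\sum_{s'}T(s'\mid s,a_c)\min_{p\in B_\delta(a_c,s')}\sum_o p(o)\,v(s',co). \tag{7}
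$$

The proof of Theorem 1 gives $V_{\tilde Z}\le m$, and (4) gives $m\le V_{\tilde Z}$. By (2) and (5), the function $m=V_{\tilde Z}$, viewed on $S\times C$, therefore satisfies (7) with equality.

For any $v$ as above, substitute the distribution (5) for $p$ in (7) and subtract the equation for $m$. The numbers $\max\{v(s,c)-m(s,c):s\in S,\ k(c)=k\}$ then satisfy (6), so $v\le m$ as before. Hence the worst-case value is the maximum of $\sum_s b_0(s)\,v(s,[h_0])$ over these functions $v$.

It remains to make (7) linear. We have $B_\delta(a,s')=\{p:\ell\le p\le u,\ \sum_o p(o)=1\}$, where

$$
\ell_o=\max\{Z_0(o\mid a,s')-\delta,\ \epsilon_p\},\qquad u_o=Z_0(o\mid a,s')+\delta
$$

on the nominal support, and $\ell_o=u_o=0$ elsewhere. This set is bounded and contains $Z_0(\cdot\mid a,s')$. By duality, for every $x\in\mathbb R^O$,

$$
\min_{p\in B_\delta(a,s')}p\cdot x=\max\bigl\{\lambda+\ell\cdot y-u\cdot z\;:\;\lambda\in\mathbb R,\ y,z\ge0,\ \lambda+y_o-z_o=x_o\ \text{for all }o\bigr\}.
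$$

For each pair $(s',c)$ with $k(c)\ge1$, introduce variables $\lambda,y,z$ with these constraints for $x_o=v(s',co)$. Replace the corresponding minimum in (7) by $\lambda+\ell\cdot y-u\cdot z$. Since the weights $\gamma T(s'\mid s,a_c)$ are nonnegative, the set of feasible $v$ is unchanged.

The result is a linear program with $O(|S||C||O|)$ variables and constraints. The search solves at most $1+\lceil\log_2(1/\epsilon)\rceil$ such programs, at dyadic radii with $O(1+\log(1/\epsilon))$ bits. Its total running time is therefore polynomial. ∎
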